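# ONE NEWTON STEP GOVERNS CURVATURE-COMPENSATED TRANSFER: A SHORT PROOF AND A SHARP BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task vector records the effect of fine-tuning one model so that it can be reused on another. Anonymous (2026) correct this reuse with a Hessian term. They prove that the resulting rule, CurvTV, has an optimality gap bounded by the smaller of a quadratic and a quartic expression in the distance between the base models. Their proof compares two matrix resolvents and estimates the difference separately in two regimes. We give a shorter, self-contained proof with the same hypotheses and constants. CurvTV is one Newton step on the target objective, so the classical integral formula for the Newton error applies. A single pointwise estimate under that integral covers both regimes, and an inexact Hessian adds one term. The proof also strengthens the theorem: the minimum is replaced by a Huber function, which a one-dimensional example shows to be optimal.

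## 1 INTRODUCTION

Base models are replaced often, and repeating every fine-tuning run is expensive. Task vectors (Ilharco et al., 2022) suggest a shortcut: if fine-tuning moves $\theta_1$ to $\theta_1^\star$, add $\theta_1^\star-\theta_1$ to the new base model $\theta_2$.

Anonymous (2026), called the *source paper* below, study this shortcut for proximal fine-tuning. They characterize when it is exact and introduce CurvTV for the remaining cases. Their main guarantee, Theorem 4.4, bounds the optimality gap of CurvTV in two regimes. Its proof, the only one we know, writes the error as a difference of two rational matrix functions, factors it by the resolvent identity, and derives two operator bounds. This leads to our first question:

*Does the guarantee need a comparison of matrix inverses?*

It does not. CurvTV is the Newton iterate for the target objective started at $\theta_1^\star$. Multiplying its error by the Hessian at that point removes every inverse and leaves one integral (Section 4.1). This identity is the classical one behind the local convergence of Newton's method (Nesterov, 2013). Our contribution is to show that one estimate of it gives the entire theorem. A short proof invites a second question:

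*Is anything lost in the constants?*

Nothing is lost. The bound we reach is never larger than the original, and it is sharp (Section 5). Our contributions are the following:

- We prove both branches of the CurvTV guarantee together, without the resolvent identity. The only analytic tools are the fundamental theorem of calculus and Taylor's theorem.
- We obtain the robustness guarantee from the same identity, without comparing the exact and inexact CurvTV solutions.
- We sharpen the guarantee to a Huber-type bound and give matching examples.

For completeness, we also prove the source paper's results on vanilla transfer. No result of that paper is assumed.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. Let $\ell_\tau:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and let $\alpha>0$. For base models $\theta_1,\theta_2$, let $\theta_i^\star$ be a minimizer of

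$$\mathcal L_i(\theta):=\ell_\tau(\theta)+\frac\alpha2\|\theta-\theta_i\|^2 .$$

Write $\operatorname{Gap}(\theta):=\mathcal L_2(\theta)-\mathcal L_2(\theta_2^\star)$, and set

$$d:=\theta_2-\theta_1,\qquad s:=\theta_2^\star-\theta_1^\star,\qquad K_t:=\nabla^2\mathcal L_2(\theta_1^\star+ts),\qquad \bar K:=\int_0^1K_t\,dt .$$

The source paper's point Hessian and path-averaged Hessian are $H_1^\star=K_0-\alpha I$ and $\bar H=\bar K-\alpha I$.

**Transfer rules.** When $\alpha I+H$ is invertible, put $\psi_\alpha(H):=(\alpha I+H)^{-1}H$, so that

$$I-\psi_\alpha(H)=\alpha(\alpha I+H)^{-1}.\tag{1}$$

Vanilla transfer, CurvTV, and CurvTV with a Hessian estimate $\tilde H_1^\star=H_1^\star+\Delta$ are

$$\theta_{\mathrm{tv}}:=\theta_1^\star+d,\qquad \theta_{\mathrm{CurvTV}}:=\theta_{\mathrm{tv}}-\psi_\alpha(H_1^\star)d,\qquad \tilde\theta_{\mathrm{CurvTV}}:=\theta_{\mathrm{tv}}-\psi_\alpha(\tilde H_1^\star)d .$$

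**Two facts from calculus.** Since $\nabla\mathcal L_2=\nabla\mathcal L_1-\alpha d$, the gradient of $\mathcal L_2$ is $-\alpha d$ at $\theta_1^\star$. It vanishes at $\theta_2^\star$. Integrating its derivative between these points gives

$$\bar Ks=\alpha d.\tag{2}$$

Taylor's theorem at the stationary point $\theta_2^\star$ gives, for every vector $e$,

$$\operatorname{Gap}(\theta_2^\star+e)=\tfrac12\,e^\top\nabla^2\mathcal L_2(\xi)\,e\quad\text{for some }\xi\in[\theta_2^\star,\theta_2^\star+e].\tag{3}$$

## 3 The Error of Vanilla Transfer

The source paper's arguments for vanilla transfer are already short, and this section only condenses them. The proof of the main theorem does not depend on it.

### 3.1 Exact Transfer

The error of vanilla transfer is $d-s$. By Eq. (2),

$$\bar K(\theta_{\mathrm{tv}}-\theta_2^\star)=\bar Kd-\alpha d=\bar Hd.\tag{4}$$

For invertible $\bar K$, it follows that $\theta_{\mathrm{tv}}=\theta_2^\star$ if and only if $\bar Hd=0$. This is the source paper's **directional curvature condition**.

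### 3.2 Inexact Transfer

When the condition fails, the size of $\bar Hd$ determines the gap up to constants.

**Theorem 3.1** (Theorem 3.3 of the source paper). *If $\bar K$ is invertible, then for some $\xi\in[\theta_2^\star,\theta_{\mathrm{tv}}]$,*

$$\operatorname{Gap}(\theta_{\mathrm{tv}})=\tfrac12(\bar Hd)^\top\bar K^{-1}\big(\alpha I+\nabla^2\ell_\tau(\xi)\big)\bar K^{-1}\bar Hd .$$

*If also $0\preceq\nabla^2\ell_\tau\preceq\beta I$ on $[\theta_1^\star,\theta_2^\star]\cup[\theta_2^\star,\theta_{\mathrm{tv}}]$, then*

$$\frac{\alpha\|\bar Hd\|^2}{2(\alpha+\beta)^2}\le\operatorname{Gap}(\theta_{\mathrm{tv}})\le\frac{(\alpha+\beta)\|\bar Hd\|^2}{2\alpha^2}.$$

Appendix B contains the proof.

## 4 The Error of Curvature-compensated Transfer

Section 4.1 computes the error of CurvTV, and Section 4.2 states the guarantees that follow.

### 4.1 CurvTV as a Newton Step

By Eq. (1), whenever $K_0$ is invertible,

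$$\theta_{\mathrm{CurvTV}}=\theta_1^\star+K_0^{-1}\alpha d .$$

At $\theta_1^\star$, the objective $\mathcal L_2$ has Hessian $K_0$ and gradient $-\alpha d$, so this is a Newton step. Subtract $\theta_2^\star$, multiply by $K_0$, and use Eq. (2):

$$K_0(\theta_{\mathrm{CurvTV}}-\theta_2^\star)=\alpha d-K_0s=\int_0^1(K_t-K_0)\,s\,dt.\tag{5}$$

It remains to bound the integrand.

### 4.2 Theoretical Guarantees

We keep the source paper's hypotheses and, in this subsection, its numbering. Let $\mathcal R$ consist of $[\theta_1^\star,\theta_2^\star]$ and the segments joining $\theta_2^\star$ to the three transferred models.

**Assumption 4.1** (Regularized Curvature). For some $\beta>0$, we have $0\prec\nabla^2\mathcal L_2\preceq LI$ on $\mathcal R$, where $L:=\alpha+\beta$.

**Assumption 4.2** (Hessian Lipschitzness). For some $\rho>0$, the Hessian $\nabla^2\ell_\tau$ is $\rho$-Lipschitz on $[\theta_1^\star,\theta_2^\star]$.

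Assumption 4.1 makes every $K_t$ with $0\le t\le1$ positive definite, and hence also $\bar K$. Define

$$a:=\lambda_{\min}(\bar K),\qquad b:=\lambda_{\min}(K_0),\qquad r:=\frac{\alpha\|d\|}{a},\qquad h(r):=\int_0^r\min\{\rho u,L\}\,du .$$

Thus $h$ is a Huber function (Huber, 1964). It equals $\rho r^2/2$ when $\rho r\le L$, and $Lr-L^2/(2\rho)$ otherwise.

The next three results are proved in Appendix C. The first is the baseline.

**Theorem 4.3** (Vanilla TV). *Assumption 4.1 implies $\operatorname{Gap}(\theta_{\mathrm{tv}})\le\frac L2\|\psi_\alpha(\bar H)\|^2\|d\|^2$.*

The second is the main theorem.

**Theorem 4.4** (CurvTV). *Let $\Upsilon_\alpha:=\|I-\psi_\alpha(\bar H)\|^2\,\|I-\psi_\alpha(H_1^\star)\|/\alpha$. Assumptions 4.1 and 4.2 imply*

$$\operatorname{Gap}(\theta_{\mathrm{CurvTV}})\;\le\;\frac L2\left(\frac{h(r)}b\right)^2\;\le\;\frac{L\Upsilon_\alpha^2}{2}\|d\|^2\min\left\{\frac{\rho^2}4\|d\|^2,\ \frac{L^2}{\|I-\psi_\alpha(\bar H)\|^2}\right\}.\tag{6}$$

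The rightmost expression is exactly the source paper's bound. Its two branches come from keeping one or the other entry of the minimum that defines $h$. The middle expression is strictly smaller whenever $\rho r>L$. At $\rho r=2L$, where the branches cross, it is $9/16$ of the original bound.

The third result allows an error in the Hessian.

**Corollary 4.5** (Robustness). *Let $\alpha I+\tilde H_1^\star$ be invertible, and let $\Gamma_\alpha:=\|I-\psi_\alpha(\tilde H_1^\star)\|\,\|I-\psi_\alpha(H_1^\star)\|/\alpha$. Assumptions 4.1 and 4.2 imply*

$$\operatorname{Gap}(\tilde\theta_{\mathrm{CurvTV}})\le\frac L2\left(\frac{h(r)}b+\Gamma_\alpha\|\Delta\|\|d\|\right)^2\le\frac L2\left(\frac{\rho\Upsilon_\alpha}2\|d\|^2+\Gamma_\alpha\|\Delta\|\|d\|\right)^2.\tag{7}$$

*In particular, if $\|\Delta\|\le\epsilon\|d\|$, the gap is at most $\frac L2\big(\frac{\rho\Upsilon_\alpha+2\epsilon\Gamma_\alpha}2\big)^2\|d\|^4$.*

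The source paper's corollary is the outer inequality and its consequence. The middle expression extends both regimes to inexact Hessians.

## 5 Sharpness and Comparison

### 5.1 A Matching Example

One dimension suffices to test the first inequality in Eq. (6).

**Proposition 5.1.** *Fix $\alpha,\beta,\rho,r>0$. Consider one-dimensional $C^2$ instances that satisfy Assumptions 4.1 and 4.2 and have $\alpha\|d\|/a=r$. If $\rho r<L$, one of them attains equality throughout Eq. (6). If $\rho r\ge L$, the ratio of $\operatorname{Gap}(\theta_{\mathrm{CurvTV}})$ to $\frac L2(h(r)/b)^2$ has supremum $1$ over these instances.*

Hence $h(r)$ cannot be replaced by any smaller nonnegative function of $\alpha,\beta,\rho,r$. Appendix D gives the construction.

### 5.2 Comparison of Proofs

Table 1 lists the steps that the new proof removes.

**Table 1:** The two proofs of Theorem 4.4 and Corollary 4.5.

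| Step | Source paper (its Eqs. (16)–(30)) | This paper |
|---|---|---|
| Error formula | Difference $\psi_\alpha(\bar H)-\psi_\alpha(H_1^\star)$, resolvent identity, conversion back to $\psi_\alpha$ | Multiplication by $K_0$ |
| Two regimes | Two operator bounds, derived separately and merged | One pointwise bound, integrated once |
| Inexact Hessian | Comparison with exact CurvTV and a second resolvent factorization | One more term in Eq. (5) |

What remains is one estimate each for $s$, the integrand, the error, and the gap. All four are equalities in the example of Proposition 5.1 with $\rho r<L$.

## 6 Conclusion

The CurvTV guarantee is an estimate for one Newton step. In that form, its two regimes come from one integral, its robustness comes from one additional term, and its optimal profile is a Huber function.

## A Additional Discussions

### A.1 Related Works

Three lines of work bear on the proof: task-vector transfer, Newton's method, and one-step approximations of retraining.

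**Task-vector transfer.** CurvTV and the statements in Sections 3 and 4.2, apart from the bounds involving $h$, are due to Anonymous (2026). Eq. (2) appears there, and so do averaged forms of our two bounds on $K_t-K_0$. Their Appendix C.2 interprets CurvTV as a Newton step on the task loss followed by a merge. That interpretation needs $H_1^\star$ to be invertible and is not used in their proofs. Earlier, Daheim et al. (2024) compared stationarity conditions of regularized objectives to derive Hessian corrections for model merging. We take the Newton step on $\mathcal L_2$ itself, which absorbs the merge.

**Newton's method.** Eq. (5) is the standard error identity used, for example, to prove Theorem 1.2.5 of Nesterov (2013). That theorem requires a starting point near the minimizer. Its version for $\mu$-strongly convex objectives, recalled by Shea & Schmidt (2024, Appendix A.2), gives the quartic branch with $a$ and $b$ both replaced by $\mu\le\min\{a,b\}$. Neither statement gives Theorem 4.4 at full strength, so we work directly from the identity. Integrating a general bound on the variation of the derivative is also an established idea (Wang, 2000; Ferreira, 2010), and $\min\{\rho u,L\}$ is one such bound. Rubbens et al. (2025) show that Nesterov's estimate is attained by a piecewise cubic function. Our example is of the same kind, with the curvature capped at $L$.

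**One-step approximations of retraining.** Predicting a retrained model by a Newton step from the old optimum goes back at least to Pregibon (1981). For data removal, Koh et al. (2019) bound the error under global strong convexity. Rubinstein & Hopkins (2026) need regularity only along the Newton step and near its endpoint. In our setting the proximal center changes instead of the data, and the hypotheses concern segments ending at $\theta_2^\star$.

### A.2 Limitations

Our proof simplifies the only proof of Theorem 4.4 that we know. It does not shorten the classical Newton calculation, which it uses and writes out in full. Like the original guarantees, ours assume a shared coefficient $\alpha$ and exact stationarity, and their constants depend on $\theta_2^\star$ through $\bar H$. Proposition 5.1 concerns the factor $h(r)$ and does not exclude better bounds that use $a$ and $b$ differently.

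## B Further Details on Section 3

*Proof of Theorem 3.1.* By Eq. (4), $e:=\theta_{\mathrm{tv}}-\theta_2^\star=\bar K^{-1}\bar Hd$. Since $\bar K$ is symmetric, inserting this in Eq. (3) gives the identity.

Under the additional hypothesis, both $\nabla^2\mathcal L_2(\xi)$ and $\bar K$ have spectrum in $[\alpha,\alpha+\beta]$. Therefore

$$\frac\alpha2\|e\|^2\le\operatorname{Gap}(\theta_{\mathrm{tv}})\le\frac{\alpha+\beta}2\|e\|^2,\qquad\frac{\|\bar Hd\|}{\alpha+\beta}\le\|e\|\le\frac{\|\bar Hd\|}\alpha ,$$

and the two bounds follow. □

## C Further Details on Section 4

**Theorem 4.3\*** (Vanilla TV). *Assumption 4.1 implies $\operatorname{Gap}(\theta_{\mathrm{tv}})\le\frac L2\|\psi_\alpha(\bar H)\|^2\|d\|^2$.*

*Proof.* Eq. (4) says that $\theta_{\mathrm{tv}}-\theta_2^\star=\psi_\alpha(\bar H)d$. Apply Eq. (3) with $\nabla^2\mathcal L_2(\xi)\preceq LI$. □

**Theorem 4.4\*** (CurvTV). *Assumptions 4.1 and 4.2 imply Eq. (6).*

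*Proof.* Eq. (2) gives $\|s\|\le\alpha\|d\|/a=r$. The symmetric matrices $K_t$ and $K_0$ lie between $0$ and $LI$, so their difference lies between $-LI$ and $LI$. With Assumption 4.2, this gives $\|K_t-K_0\|\le\min\{\rho tr,L\}$. By Eq. (5), the error $e:=\theta_{\mathrm{CurvTV}}-\theta_2^\star$ therefore satisfies

$$b\|e\|\le\|K_0e\|=\left\|\int_0^1(K_t-K_0)s\,dt\right\|\le\int_0^1\min\{\rho tr,L\}\,r\,dt=h(r).\tag{8}$$

Eq. (3) and Assumption 4.1 now give $\operatorname{Gap}(\theta_{\mathrm{CurvTV}})\le\frac L2\|e\|^2\le\frac L2(h(r)/b)^2$.

To recover the source paper's notation, Eq. (1) gives $\|I-\psi_\alpha(\bar H)\|=\alpha/a$ and $\|I-\psi_\alpha(H_1^\star)\|=\alpha/b$. Thus $\Upsilon_\alpha=\alpha^2/(a^2b)$, and

$$\frac{h(r)}b\le\frac1b\min\left\{\frac{\rho r^2}2,\ Lr\right\}=\Upsilon_\alpha\|d\|\min\left\{\frac\rho2\|d\|,\ \frac L{\|I-\psi_\alpha(\bar H)\|}\right\}.\tag{9}$$

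Squaring gives the second inequality. □

**Corollary 4.5\*** (Robustness). *If $\alpha I+\tilde H_1^\star$ is invertible, Assumptions 4.1 and 4.2 imply Eq. (7) and its quartic consequence.*

*Proof.* By Eq. (1), the step $v:=\tilde\theta_{\mathrm{CurvTV}}-\theta_1^\star=(I-\psi_\alpha(\tilde H_1^\star))d$ solves $(K_0+\Delta)v=\alpha d$. Hence Eq. (5) gains one term:

$$K_0(\tilde\theta_{\mathrm{CurvTV}}-\theta_2^\star)=\alpha d-\Delta v-K_0s=\int_0^1(K_t-K_0)s\,dt-\Delta v .$$

The integral has norm at most $h(r)$ by Eq. (8). Also $\|v\|\le\|I-\psi_\alpha(\tilde H_1^\star)\|\|d\|=b\,\Gamma_\alpha\|d\|$. Therefore

$$\|\tilde\theta_{\mathrm{CurvTV}}-\theta_2^\star\|\le\frac{h(r)}b+\Gamma_\alpha\|\Delta\|\|d\|.$$

Eq. (3) and Assumption 4.1 give the first inequality of Eq. (7), and Eq. (9) gives the second. Substituting $\|\Delta\|\le\epsilon\|d\|$ gives the quartic bound. □

## D Further Details on Section 5

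*Proof of Proposition 5.1.* Choose $b\in(0,L)$ with $b+\rho r\ge L$. Define $f:\mathbb R\to\mathbb R$ by

$$f(0)=f'(0)=0,\qquad f''(\theta)=\min\{b+\rho|\theta|,\ L\}.$$

Take $\ell_\tau(\theta)=f(\theta)-\alpha\theta^2/2$, $\theta_1=0$, and $\theta_2=f'(r)/\alpha$.

Then $\mathcal L_1'=f'$ and $\mathcal L_2'=f'-f'(r)$. Since $f''\ge b>0$, the unique minimizers are $\theta_1^\star=0$ and $\theta_2^\star=r$. Both assumptions hold on all of $\mathbb R$. Moreover, $K_0=b$ and $a=\bar K=f'(r)/r$, so $\alpha|d|/a=r$ as required.

The Newton step lands at $f'(r)/b$, which exceeds $r$ by

$$e=\frac1b\int_0^r\big(f''(u)-b\big)\,du=\frac1b\int_0^r\min\{\rho u,\ L-b\}\,du .$$

Because $f''=L$ on $[r,\infty)$, the gap is exactly $Le^2/2$.

If $\rho r<L$, take $b=L-\rho r$. Then $be=\rho r^2/2=h(r)=\min\{\rho r^2/2,Lr\}$, so both inequalities in Eq. (6) are equalities. If $\rho r\ge L$, every $b\in(0,L)$ is admissible, and $h(r)-br\le be\le h(r)$. The ratio in the proposition is $(be/h(r))^2$, which tends to $1$ as $b\downarrow0$. □
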